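# Sharp lower bounds for regularization and adjoint iterations in discrete-time mean-field stochastic linear quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the open-loop theory of Song and Liu for discrete-time mean-field linear quadratic problems can be made quantitative. The coefficient matrices are deterministic, the noise is a scalar martingale difference sequence, and the controls are predictable. The Hessian of the cost then has finite spectrum. Hence finiteness implies open-loop solvability, and the regularized controls converge linearly in the regularization parameter.

The dependence on the horizon $N$ is severe. For fixed dimensions with at least two states, and integer coefficients with a fixed bound $\beta\ge5$, the parameter needed to halve the optimality gap is $\exp(-\Theta(2^N))$ in the worst case. For homogeneous problems with $m$ controls and a deterministic initial state, methods that move in the span of past gradients need exactly $m(2^N-1)$ steps in the worst case. In both results the order $2^N$ drops to $N^2$ if only the means multiply the noise, and to $N$ if there is no multiplicative noise. Finally, for bounded coefficients, strong regularity of the Riccati equations with a fixed constant guarantees only a convexity constant $\exp(-\Theta(N^2))$. These bounds are attained by time-invariant problems with two states.

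## 1. Introduction

Fix a horizon $N\ge1$ and a probability space with a filtration $\mathfrak F_{-1}\subset\dots\subset\mathfrak F_{N-1}$. Let $\omega_0,\dots,\omega_{N-1}$ be a real adapted sequence with $\mathbb E(\omega_k|\mathfrak F_{k-1})=0$ and $\mathbb E(\omega_k^2|\mathfrak F_{k-1})=1$. The state $x_k\in\mathbb R^n$ starts from $x_0=\xi$ and is driven by a control $u_k\in\mathbb R^m$ through

$$
\begin{aligned}
x_{k+1}={}&A_kx_k+\bar A_k\mathbb Ex_k+B_ku_k+\bar B_k\mathbb Eu_k+b_k\\
&+(C_kx_k+\bar C_k\mathbb Ex_k+D_ku_k+\bar D_k\mathbb Eu_k+\sigma_k)\omega_k .
\end{aligned}\tag{1.1}
$$

With $z_k=(x_k',u_k')'$, the cost is

$$
\begin{aligned}
J(\xi;u)=\mathbb E\Big\{&\langle Gx_N,x_N\rangle+\langle\bar G\mathbb Ex_N,\mathbb Ex_N\rangle+2\langle g,x_N\rangle\\
&+\sum_{k=0}^{N-1}\big[\langle W_kz_k,z_k\rangle+\langle\bar W_k\mathbb Ez_k,\mathbb Ez_k\rangle+2\langle q_k,z_k\rangle\big]\Big\}.
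\end{aligned}\tag{1.2}
$$

All matrices are deterministic. The weights $W_k,\bar W_k,G,\bar G$ are symmetric and may be indefinite. The vectors $\xi,g,b_k,\sigma_k,q_k$ are square integrable; $\xi$ is $\mathfrak F_{-1}$-measurable, and $b_k,\sigma_k$ are $\mathfrak F_{k-1}$-measurable. The space $\mathscr U_{ad}$ consists of the square integrable controls for which each $u_k$ is $\mathfrak F_{k-1}$-measurable.

**Problem (MF-LQ).** Given $\xi$, attain $V(\xi)=\inf_{u\in\mathscr U_{ad}}J(\xi;u)$.

When $g,b_k,\sigma_k,q_k$ vanish, we write Problem (MF-LQ)$^0$ and $J^0$.

Elliott, Li and Ni [3] solved the problem for definite weights. For indefinite weights, finiteness and solvability are known to be equivalent when both are required at all initial pairs. This is due to Ait Rami, Chen and Zhou [1] and, with mean-field terms, to Ni, Zhang and Li [10]. Ni, Yiu, Zhang and Zhang [9] characterized solvability at a single initial pair without mean-field terms.

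Song and Liu [13] carried the continuous-time theory of Sun, Li and Yong [15] and Sun [14] over to (1.1)–(1.2). Three parts of their work concern us.

- They obtain the gradient of $J$ from a forward-backward difference system, and characterize open-loop optimal controls by it (Lemma 3.1 and Theorem 4.1 there).
- They relate uniform convexity to strong regularity of the generalized Riccati equations (GRE), and note that the constant is preserved in one direction (Theorem 4.5 and Remark 4.2).
- They add $\varepsilon\mathbb E\sum|u_k|^2$ to the cost, and read finiteness and open-loop solvability from the limit $\varepsilon\downarrow0$ (Theorems 5.1 and 6.1–6.3).

Sun, Wu and Li [16] have since studied weak closed-loop solvability in discrete time. We know of no earlier convergence rate for the minimizing sequence of [13], and of no lower bound in terms of the horizon for any of these three parts.

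Our aim is to find the best quantitative form of each. We first show that finiteness at one initial state already gives an optimal control, and that the minimizing sequence converges to it at rate $O(\varepsilon)$. We then show, for fixed dimensions with $n\ge2$ and bounded integer data, that the worst constant in this rate is doubly exponential in $N$. In Example 7.1 there are two states, one control and ten periods, and the unique optimal control is $u_k\equiv1$. Yet the last regularized control has mean at most $1/2$ for every $\varepsilon\ge10^{-615}$. We also find the exact worst-case number of steps of methods confined to the span of past gradients, and the sharp order of the loss in passing from strong regularity to uniform convexity.

Several ingredients are known. Expansion in products of the noise is the usual discrete chaos expansion [12]. Tikhonov regularization converges linearly for operators with closed range [4]. Lower bounds from tridiagonal quadratics belong to the theory of Nemirovsky and Yudin [7] and Nesterov [8, Section 2.1]; see also [2]. Knop, Pilipczuk and Wrochna [6] obtained doubly exponential bounds in integer programming by arranging a long chain of doubling constraints along a shallow tree. Khachiyan's example shows similar growth in semidefinite programming [11]. The new point is that one noise and two states realize such a chain, of length $m(2^N-1)$, isometrically inside a time-invariant control problem, and that this is extremal.

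Section 2 fixes notation, and Section 3 represents the cost on a forest. Section 4 treats solvability and the convexity constant, Section 5 the minimizing sequence, and Section 6 adjoint iterations. Sections 7 and 8 contain examples and open problems.

## 2. Preliminaries

We give $\mathscr U_{ad}$ the norm $\|u\|^2=\mathbb E\sum_k|u_k|^2$ and write $x^{(i)}$ for the coordinates of a vector $x$. There are a bounded self-adjoint operator $\mathcal M$ and an element $f\in\mathscr U_{ad}$ such that

$$
J(\xi;u)=\langle\mathcal Mu,u\rangle+2\langle f,u\rangle+J(\xi;0),\qquad \langle\mathcal Mu,u\rangle=J^0(0;u).\tag{2.1}
$$

The problem is *finite* at $\xi$ if $V(\xi)>-\infty$, and *open-loop solvable* at $\xi$ if the infimum is attained. It is *convex* if $\mathcal M\ge0$, and *uniformly convex* if $\mathcal M\ge cI$ for some $c>0$. For a convex problem and $\varepsilon>0$, the minimizer of $J(\xi;u)+\varepsilon\|u\|^2$ is

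$$u^\varepsilon=-(\mathcal M+\varepsilon I)^{-1}f .$$

This is the minimizing sequence of [13, Section 6].

**Definition 2.1.** We consider three nested classes of problems and attach a number $\nu$ to each.

| Class | Condition for every $k$ | $\nu$ |
|---|---|---|
| I (no multiplicative noise) | $C_k,\bar C_k,D_k,\bar D_k=0$ | $mN$ |
| II (only the means multiply the noise) | $C_k,D_k=0$ | $mN(N+1)/2$ |
| III (general) | none | $m(2^N-1)$ |

A problem is *integral of size* $\beta\ge1$ if all entries of the matrices in (1.1)–(1.2) are integers in $[-\beta,\beta]$.

**Definition 2.2.** For admissible controls $u^{[0]},u^{[1]},\dots$, let $d^{[s]}=2(\mathcal Mu^{[s]}+f)$ be the gradient at $u^{[s]}$.

(i) The sequence is an *adjoint iteration* if $u^{[0]}=0$ and $u^{[t]}\in\operatorname{span}\{d^{[0]},\dots,d^{[t-1]}\}$ for all $t\ge1$.

(ii) It is a *preconditioned adjoint iteration* if each coordinate of each $u_k^{[t]}$ is a linear combination of the constant $1$ and of coordinates of the vectors
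$$\mathbb E(d_j^{[s]}|\mathfrak F_i),\qquad s<t,\quad 0\le j<N,\quad -1\le i<N.$$

In both cases the coefficients are deterministic, and they may depend in any way on the data.

Each gradient costs one solution of the forward-backward system in [13, Lemma 3.1]. Case (i) includes gradient descent, its accelerated versions and conjugate gradients. Case (ii) also allows deterministic starting points, matrix step sizes, and deterministic preconditioners that mix different times.

Put $F_k^0=(A_k\ B_k)$ and $F_k^1=(C_k\ D_k)$. A hat denotes the sum of a matrix and its barred partner. For instance, $\hat F_k^0=(A_k+\bar A_k\ \ B_k+\bar B_k)$.

The GRE starts from $P_N=G$ and $\Pi_N=\hat G$. Let $\Upsilon_k$ and $\bar\Upsilon_k$ be the lower right $m\times m$ blocks of

$$
W_k+\sum_{i=0}^1(F_k^i)'P_{k+1}F_k^i,\qquad
\hat W_k+(\hat F_k^0)'\Pi_{k+1}\hat F_k^0+(\hat F_k^1)'P_{k+1}\hat F_k^1 .\tag{2.2}
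$$

Then $P_k$ and $\Pi_k$ are the Schur complements of these blocks, formed with Moore–Penrose inverses. The solution is *strongly regular with constant* $\alpha>0$ if $\Upsilon_k,\bar\Upsilon_k\ge\alpha I$ for every $k$. We use the standard completion of squares in the following form; see [10] or the proof of [13, Theorem 4.3].

**Lemma 2.1.** *Suppose the GRE is strongly regular with constant $\alpha$. Then there are deterministic matrices $\Theta_k,\bar\Theta_k$ such that, along the homogeneous system with $x_0=0$,*

$$
\langle\mathcal Mu,u\rangle\ge\alpha\sum_{k=0}^{N-1}\mathbb E|u_k-\phi_k|^2,\qquad \phi_k=\Theta_k(x_k-\mathbb Ex_k)+\bar\Theta_k\mathbb Ex_k .
$$

## 3. Representation of the cost functional

The noise need not have the martingale representation property, so products of the $\omega_k$ need not span the control space. We complete them to a basis.

Let $H_k=L^2(\mathfrak F_{k-1};\mathbb R)$. The maps $h\mapsto h$ and $h\mapsto h\omega_k$ are isometries from $H_k$ into $H_{k+1}$ with orthogonal ranges. Choose an orthonormal basis of $H_0$ containing the constant $1$. For $1\le j\le N$, choose an orthonormal basis of $H_j\ominus(H_{j-1}\oplus H_{j-1}\omega_{j-1})$. Call these vectors the *roots* at time $0$ and at time $j$, respectively.

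A *node* at time $k$ is a pair $\tau=(e,w)$, where $e$ is a root at a time $j\le k$ and $w=w_j\cdots w_{k-1}$ is a binary word. Put
$$e_\tau=e\,\omega_j^{w_j}\cdots\omega_{k-1}^{w_{k-1}}.$$
By induction, the $e_\tau$ at time $k$ form an orthonormal basis of $H_k$.

For $k<N$, join $\tau$ to its children $\tau i=(e,wi)$ by edges labelled $i=0,1$. The nodes $(1,0\cdots0)$ form the *spine*. Now cut the following edges:

- in class I, every edge labelled $1$;
- in class II, every edge labelled $1$ that leaves a node off the spine;
- in class III, no edge.

The connected component containing the spine is the *main component*.

**Lemma 3.1.** *In this basis $\mathcal M$ is block diagonal, with one block for each component that carries controls. The main block has order $\nu$, every other block has order at most $\nu$, and at most $N+1$ different blocks occur. In particular, $\mathcal M$ has finite spectrum. For Problem (MF-LQ)$^0$ with deterministic $\xi$, the vector $f$ is supported on the main component.*

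*Proof.* Expand $z_k=\sum z_\tau e_\tau$ over the nodes at time $k$, and expand $x_N$ likewise. The coefficient at the spine node is the mean. The homogeneous state equation reads

$$x_{k+1}=\sum_{i=0}^1\big[F_k^i(z_k-\mathbb Ez_k)+\hat F_k^i\mathbb Ez_k\big](\omega_k)^i .$$

Comparing coefficients and using Parseval's identity gives

$$
x_{\tau i}=F_k^iz_\tau,\qquad
J^0(\xi;u)=\sum_{k<N}\ \sum_{\tau\text{ at time }k}\langle W_kz_\tau,z_\tau\rangle+\sum_{\tau\text{ at time }N}\langle Gx_\tau,x_\tau\rangle,\tag{3.1}
$$

where the matrices carry hats when $\tau$ is on the spine. The state at a root $e$ is $\mathbb E(e\xi)$ if $e$ is at time $0$, and is zero otherwise.

The matrix on each cut edge is zero, so (3.1) splits over the components. At time $k$ the main component has $1$, $k+1$ or $2^k$ nodes, according to the class, and no other component has more. Summing over $k<N$ gives the stated orders. Any other component contains no spine node, so its block depends only on the time of its top node. Finally, a deterministic $\xi$ enters only the main component. ∎

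We now define the extremal problems. Let $\pi$ be the zero operator in class I, the expectation in class II, and the identity in class III. For $a\ge1$, the *chain problem with ratio $a$* has $n=2$, $\xi=(1,0)'$, and

$$
x_{k+1}=\begin{pmatrix}u_k^{(m)}\\x_k^{(2)}\end{pmatrix}+\left[\pi\begin{pmatrix}x_k^{(1)}\\u_k^{(1)}\end{pmatrix}\right]\omega_k,\tag{3.2}
$$

$$
J=\operatorname{Var}\big(x_N^{(2)}-ax_N^{(1)}\big)+\sum_{k=0}^{N-1}\mathbb E\Big[\big|(I-\pi)(u_k^{(1)}-ax_k^{(1)})\big|^2+\sum_{i=1}^{m-1}\big|u_k^{(i+1)}-au_k^{(i)}\big|^2\Big].\tag{3.3}
$$

It is homogeneous and time-invariant, and it belongs to the class in question. For an integer $a$ it is integral of size $a^2+1$. In class III with $m=1$, the cost is just the terminal variance.

**Lemma 3.2.** *The control coordinates on the main component of the chain problem can be listed as $v_1,\dots,v_\nu$, with $v_\nu=\mathbb Eu_{N-1}^{(m)}$, so that this component contributes*

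$$\sum_{j=1}^{\nu}(v_j-av_{j-1})^2,\qquad v_0=\xi^{(1)}.\tag{3.4}$$

*Any other component, with its own list $v_1,\dots,v_p$, contributes $\sum_{j=1}^{p+1}(v_j-av_{j-1})^2$ with $v_0=v_{p+1}=0$.*

*Consequently the problem is uniformly convex, $J(\xi;0)=a^2$ and $V(\xi)=0$. The optimal control is supported on the main component, where $v_j=a^j$. If $a>1$, every control satisfies*

$$J(\xi;u)\ge(a^2-1)(1-a^{-j}v_j)^2,\qquad1\le j\le\nu.\tag{3.5}$$

*Proof.* Define a list at each node recursively. At time $N$ it is empty. At an earlier node $\tau$ it consists of the list of $\tau1$ (omitted if that edge is cut), then $u_\tau^{(1)},\dots,u_\tau^{(m)}$, then the list of $\tau0$.

Suppose $\tau$ has state $x$ and list $v_1,\dots,v_p$. Set $v_0=x^{(1)}$ and $v_{p+1}=x^{(2)}$. We claim that $\tau$ and its descendants in the same component contribute $\sum_{j=1}^{p+1}(v_j-av_{j-1})^2$, with the last term omitted if $\tau$ is on the spine.

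At time $N$ this holds because the variance omits exactly the spine coefficient. At an earlier time there are three contributions.

1. If the edge to $\tau1$ is present, that child is off the spine and has state $(x^{(1)},u_\tau^{(1)})$. It supplies all terms from $x^{(1)}$ to $u_\tau^{(1)}$. If the edge is cut, the first running term in (3.3) supplies $(u_\tau^{(1)}-ax^{(1)})^2$ instead.
2. The second running term supplies the terms from $u_\tau^{(1)}$ to $u_\tau^{(m)}$.
3. The child $\tau0$ has state $(u_\tau^{(m)},x^{(2)})$ and lies on the spine exactly when $\tau$ does. It supplies the remaining terms.

This proves the claim, and with it both formulas. With $v_0=0$ each of the finitely many forms is positive definite, which gives uniform convexity. The values and the optimal control can be read from (3.4). Finally,

$$a^{-j}v_j-1=\sum_{i=1}^ja^{-i}(v_i-av_{i-1}),\qquad \sum_{i\ge1}a^{-2i}=\frac1{a^2-1},$$

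so (3.5) follows from the Cauchy–Schwarz inequality. ∎

**Remark 3.1.** Adding state coordinates that do not affect the cost extends every two-state lower bound below to all $n\ge2$.

## 4. Solvability of Problem (MF-LQ), the convexity constant, and GRE

**Theorem 4.1.** *Problem (MF-LQ) is finite at $\xi$ if and only if it is open-loop solvable at $\xi$. In that case $u^*=-\mathcal M^\dagger f$ is the optimal control of least norm.*

*Proof.* If (2.1) is bounded below, then $\mathcal M\ge0$ and $f\perp\ker\mathcal M$. By Lemma 3.1, $\mathcal M$ has a bounded inverse on $(\ker\mathcal M)^\perp$. So there is a unique $u^*\perp\ker\mathcal M$ with $\mathcal Mu^*=-f$, and

$$J(\xi;u)-J(\xi;u^*)=\langle\mathcal M(u-u^*),u-u^*\rangle\ge0.\tag{4.1}$$

The optimal controls are the elements of $u^*+\ker\mathcal M$. The converse is immediate. ∎

For a convex problem, let $\lambda$ be the least positive eigenvalue of $\mathcal M$, with $\lambda=\infty$ if $\mathcal M=0$. For a uniformly convex problem, $\lambda$ is the best convexity constant.

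**Theorem 4.2.** *The following statements hold in each of the three classes.*

(i) *Every convex problem that is integral of size $\beta$ satisfies*
$$\lambda\ge[6\beta(n+m)]^{-(1+4n/m)\nu}.$$

(ii) *The chain problem with ratio $a$ satisfies $0<\lambda\le a^{2-2\nu}$.*

*Proof.* (i) Let $M$ be a nonzero block. By (3.1) it is a positive semidefinite integer matrix. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, so this product is at least $1$. Hence the least positive eigenvalue of $M$ is at least $1/\det(I+M)$.

We bound this determinant by restoring the states as variables. The component has $p\le\nu/m$ nodes before time $N$, and at most $2p$ nodes besides its top node. Let $X$ collect the states at the latter nodes, and let $U$ collect the controls. The state equations take the form $TX=SU$, with $T$ unit lower triangular. Write the matrix of the cost in $(X,U)$ with blocks $\mathsf W_{ij}$, and put

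$$
\mathcal K=\begin{pmatrix}\mathsf W_{11}&\mathsf W_{12}&T'\\ \mathsf W_{21}&\mathsf W_{22}+I&-S'\\T&-S&0\end{pmatrix}.
$$

The substitution $X=T^{-1}(\tilde X+SU)$ has determinant $1$. It transforms $\mathcal K$ by congruence into

$$\begin{pmatrix}*&*&I\\ *&M+I&0\\I&0&0\end{pmatrix}.$$

Thus $\det(I+M)=|\det\mathcal K|$.

The order of $\mathcal K$ is at most $(m+4n)p$. Entries of hatted matrices are bounded by $2\beta$, and each node has at most two children. So the absolute values in any row of $\mathcal K$ sum to at most
$$2\beta(n+m)+1+4\beta n\le6\beta(n+m).$$
Hadamard's inequality proves (i).

(ii) Take $v_0=0$ and $v_j=a^{j-\nu}$ for $j\ge1$ in (3.4). The form equals $a^{2-2\nu}$, and the control has norm at least $1$. ∎

According to [13, Remark 4.2], a convexity constant $\alpha$ yields strong regularity with the same $\alpha$. The next theorem gives the order of the loss in the other direction.

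**Theorem 4.3.** (i) *If the GRE is strongly regular with constant $\alpha$, then*

$$\mathcal M\ge\frac\alpha2\Big(1+\frac{2\|\mathcal M\|}\alpha\Big)^{1-N}I.$$

*If in addition all matrix entries are real numbers in $[-\beta,\beta]$, then $\lambda\ge e^{-cN^2}$, where $c$ depends only on $n,m,\alpha,\beta$.*

(ii) *There is a time-invariant problem in class II, with $n=2$, $m=1$ and integral of size $2$, such that for every $N$*

$$\Upsilon_k=\bar\Upsilon_k=1\quad(0\le k<N),\qquad\lambda\le2^{-(N-1)(N-2)}.$$

*Proof.* (i) Fix $u$ and put $s_k=\sum_{j<k}\mathbb E|u_j|^2$. Apply Lemma 2.1 to the control $(u_0,\dots,u_{k-1},0,\dots,0)$, which has the same $\phi_k$ as $u$. This gives $\alpha\mathbb E|\phi_k|^2\le\|\mathcal M\|s_k$. Therefore

$$s_{k+1}\le\Big(1+\frac{2\|\mathcal M\|}\alpha\Big)s_k+2\mathbb E|u_k-\phi_k|^2.$$

Iterating from $s_0=0$ and applying Lemma 2.1 to $u$ proves the first assertion. The homogeneous system satisfies $\mathbb E|x_{k+1}|^2\le c_1\mathbb E|z_k|^2$. Hence $\|\mathcal M\|\le c_2^N$, with $c_1,c_2$ depending only on $n,m,\beta$, and the second assertion follows.

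(ii) Consider

$$
\begin{aligned}
x_{k+1}^{(1)}&=\mathbb Eu_k+2(x_k^{(1)}-\mathbb Ex_k^{(1)})+(\mathbb Ex_k^{(1)})\omega_k,\\
x_{k+1}^{(2)}&=x_k^{(2)}+(\mathbb Eu_k)\omega_k,\\
J&=\operatorname{Var}(x_N^{(2)}-x_N^{(1)})+\sum_{k<N}\operatorname{Var}(u_k).
\end{aligned}
$$

Backward induction gives $\langle P_kx,x\rangle=(x^{(2)}-2^{N-k}x^{(1)})^2$ and $\Pi_k=0$. Indeed, if this holds at time $k+1$, the two forms in (2.2) are

$$u^2+(x^{(2)}-2^{N-k}x^{(1)})^2\qquad\text{and}\qquad(u-2^{N-k-1}x^{(1)})^2.$$

In particular $\Upsilon_k=\bar\Upsilon_k=1$. For a deterministic control, with $u_{-1}=0$,

$$J^0(0;u)=\sum_{k=0}^{N-1}(u_k-2^{N-1-k}u_{k-1})^2.$$

Take $u_0=1$ and $u_k=2^{N-1-k}u_{k-1}$ for $k\ge1$. Then $J^0(0;u)=1$, while $u_{N-1}^2=2^{(N-1)(N-2)}$. ∎

## 5. Minimizing sequences and their rate of convergence

**Theorem 5.1.** *If Problem (MF-LQ) is finite at $\xi$, then for every $\varepsilon>0$*

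$$\frac{\varepsilon}{\|\mathcal M\|+\varepsilon}\|u^*\|\le\|u^\varepsilon-u^*\|\le\frac\varepsilon{\lambda+\varepsilon}\|u^*\|,$$

$$J(\xi;u^\varepsilon)-V(\xi)\le\Big(\frac\varepsilon{\lambda+\varepsilon}\Big)^2\big[J(\xi;0)-V(\xi)\big].$$

*Proof.* Since $f=-\mathcal Mu^*$,

$$u^*-u^\varepsilon=\varepsilon(\mathcal M+\varepsilon I)^{-1}u^*.\tag{5.1}$$

The vector $u^*$ is a sum of eigenvectors with eigenvalues in $[\lambda,\|\mathcal M\|]$. The estimates follow from (5.1) and (4.1). ∎

So the error is of exact order $\varepsilon$ unless $u^*=0$. We next show how late this regime can begin.

**Theorem 5.2.** *Consider the chain problem with ratio $a\ge2$ in any of the three classes. If $\varepsilon\ge36a^{2-2\nu}$, then*

$$\|u^\varepsilon-u^*\|\ge\tfrac56\|u^*\|,\qquad J(\xi;u^\varepsilon)-V(\xi)>\tfrac12\big[J(\xi;0)-V(\xi)\big].$$

*Proof.* The cost is nonnegative, so comparison with the zero control gives $\varepsilon\|u^\varepsilon\|^2\le a^2$. Hence $\|u^\varepsilon\|\le a^\nu/6\le\|u^*\|/6$, which proves the first inequality. By (3.5) with $j=\nu$,

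$$J(\xi;u^\varepsilon)\ge\tfrac{25}{36}(a^2-1)\ge\tfrac{25}{48}a^2>\tfrac12a^2.\qquad∎$$

**Corollary 5.1.** *Fix a class, dimensions $n\ge2$ and $m\ge1$, and $\beta\ge5$. Let $\varepsilon_N$ be the supremum of the numbers $\varepsilon>0$ such that*

$$J(\xi;u^\varepsilon)-V(\xi)\le\tfrac12\big[J(\xi;0)-V(\xi)\big]$$

*for every problem in this class, with these dimensions and horizon $N$, that is integral of size $\beta$ and finite at $\xi$. With $a=\lfloor\sqrt{\beta-1}\rfloor$,*

$$[6\beta(n+m)]^{-(1+4n/m)\nu}\le\varepsilon_N\le36a^{2-2\nu}.$$

*As $N\to\infty$, $\log(1/\varepsilon_N)$ therefore has exact order $N$, $N^2$ and $2^N$ in classes I, II and III, respectively.*

*Proof.* The left inequality follows from Theorems 4.2(i) and 5.1, since $\varepsilon\le\lambda$ suffices. The right inequality follows from Theorem 5.2 and Remark 3.1. ∎

## 6. Adjoint iterations and open-loop optimal controls

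**Theorem 6.1.** *The following statements hold in each of the three classes.*

(i) *If Problem (MF-LQ)$^0$ is finite at a deterministic $\xi$, some adjoint iteration reaches $u^*$ in at most $\nu$ steps.*

(ii) *For the chain problem with ratio $a>1$, every adjoint iteration satisfies*

$$J(\xi;u^{[t]})-V(\xi)\ge(1-a^{-2})\big[J(\xi;0)-V(\xi)\big],\qquad t<\nu.\tag{6.1}$$

(iii) *Let $\kappa>1$, $\rho=4/(\kappa-1)$ and $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Add $\rho\|u\|^2$ to the cost of the chain problem with ratio $1$. Then $\rho I\le\mathcal M\le\kappa\rho I$, and every adjoint iteration satisfies*

$$\|u^{[t]}-u^*\|\ge2^{-1/2}\theta^t\|u^*\|,\qquad t\le\nu/2.$$

*Proof.* (i) By Lemma 3.1 and Theorem 4.1, $f$ lies in the range of the main block. This space has dimension at most $\nu$, and $\mathcal M$ is positive definite on it. The conjugate gradient method started at zero is an adjoint iteration, and it terminates there within $\nu$ steps [5].

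(ii) By (3.4), the main block is tridiagonal and $f$ is supported on $v_1$. By induction, $u^{[t]}$ is supported on $v_1,\dots,v_t$. For $t<\nu$ its coordinate $v_\nu$ vanishes, so (3.5) gives (6.1).

(iii) Before the addition, every form in Lemma 3.2 lies between $0$ and $4I$. Since $\rho+4=\kappa\rho$, the bounds on $\mathcal M$ follow. The rest is the computation of [8] on a finite chain.

The optimal control is supported on the main component. There it solves $(2+\rho)v_j=v_{j-1}+v_{j+1}$, with $v_0=1$ and $v_{\nu+1}=v_\nu$. As $2+\rho=\theta+\theta^{-1}$, the solution is

$$v_j^*=\frac{\theta^j+\theta^{2\nu+1-j}}{1+\theta^{2\nu+1}}.$$

This sequence decreases for $j\le\nu$ and satisfies $v^*_{j+1}\ge\theta v^*_j$. The support argument of (ii) still applies. So for $t\le\nu/2$,

$$\|u^{[t]}-u^*\|^2\ge\sum_{j=t+1}^\nu(v_j^*)^2\ge\theta^{2t}\sum_{j=1}^{\nu-t}(v_j^*)^2\ge\tfrac12\theta^{2t}\|u^*\|^2.\qquad∎$$

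Since $a$ is arbitrary, the worst-case number of steps needed to remove any fixed fraction of the optimality gap is exactly $\nu$. Part (iii) has nonnegative weights and a positive definite control weight. It shows that even then, in class III, the usual rate $\theta^t$ cannot be improved for exponentially many steps.

An exponential lower bound also survives preconditioning.

**Theorem 6.2.** *Let $N=2K\ge4$ and $a>1$. There is a uniformly convex Problem (MF-LQ)$^0$, with $n=2$, $m=1$, $\xi=(1,0)'$ and coefficients of period two, for which every preconditioned adjoint iteration satisfies the inequality in (6.1) for all $t<2^{K-2}$.*

*Proof.* At even times use (3.2) in class III, with no running cost. At odd times use

$$x_{k+1}=\mathbb Ex_k+(x_k-\mathbb Ex_k)\omega_k$$

with running cost $\mathbb Eu_k^2$. Keep the terminal variance in (3.3).

At an odd time, a spine node passes its state to child $0$, and any other node passes its state to child $1$. Cut the unused edge. The proof of Lemma 3.2 then applies to the controls at even times. The problem is uniformly convex, its main component carries a chain $v_1,\dots,v_{2^K-1}$, and (3.5) holds. As before, $J(\xi;0)=a^2$ and $V(\xi)=0$.

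We need only the nodes with root $1$. Identify them with their words $w$, and write $\omega^w$ for the corresponding monomials. The first $p=2^{K-1}-1$ coordinates of the chain sit at the words of

$$\mathcal A=\bigcup_{i=0}^{K-2}11\{01,11\}^i .$$

Give a word the label $j$ if its longest prefix in $\mathcal A$ carries $v_j$. A word with no prefix in $\mathcal A$ has no label. Every word of $\mathcal A$ ends in $1$, so appending zeros does not change the label. The label therefore depends only on the monomial $\omega^w$.

Let $\mathcal H_t$ be the span of the monomials that have no label $j$ with $t<j<p+1-t$. This space contains the constants. It is invariant under each $\mathbb E(\cdot|\mathfrak F_i)$, which either fixes a monomial or annihilates it.

Suppose every $u_k$ lies in $\mathcal H_t$. We claim that every $d_k$ lies in $\mathcal H_{t+1}$, where $d$ is the gradient at $u$. By (3.1), $d$ is supported on the nodes with root $1$. Let $w$ have label $j$ with $t+1<j<p-t$. There are three cases.

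- If $w$ has odd length, then $d_w=2u_w=0$.
- If $w\in\mathcal A$, then $d_w$ is a linear combination of $v_{j-1},v_j,v_{j+1}$, all of which vanish.
- Otherwise $w$ has even length, begins with $11$ and is not in $\mathcal A$, so it lies outside the main component. The top node of its component is not a prefix of a word in $\mathcal A$, because all such prefixes lie in the main component. Hence every node of this component has label $j$. All its controls vanish, and so does $d_w$.

This proves the claim. By induction, every $u_k^{[t]}$ lies in $\mathcal H_t$. For $t<2^{K-2}=(p+1)/2$, the coordinate $v_{(p+1)/2}$ of $u^{[t]}$ is zero. Now apply (3.5). ∎

**Remark 6.1.** These bounds concern methods that use only gradients. For a uniformly convex Problem (MF-LQ)$^0$, let $x^{[t]}$ be the state under $u^{[t]}$ and use the Riccati gains to set
$$u_k^{[t+1]}=\Theta_k(x_k^{[t]}-\mathbb Ex_k^{[t]})+\bar\Theta_k\mathbb Ex_k^{[t]}.$$
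By induction, $u_k^{[t]}=u_k^*$ for $k<t$, so $N$ steps suffice. In this sense the open-loop and closed-loop descriptions of the same optimal control are exponentially far apart.

## 7. Examples

In the first example, neither the data nor the optimal control is large.

**Example 7.1.** Let $\xi=0$ and

$$
x_{k+1}=\begin{pmatrix}u_k-1\\x_k^{(2)}\end{pmatrix}+\begin{pmatrix}x_k^{(1)}\\u_k-1\end{pmatrix}\omega_k,\qquad J=\operatorname{Var}\big(x_N^{(2)}-2x_N^{(1)}\big).
$$

The Hessian is that of the class III chain problem with $m=1$ and $a=2$, so $\nu=2^N-1$. The unique optimal control is $u_k^*\equiv1$. Its coordinates are $1$ on the spine and $0$ elsewhere.

Let $M$ be the main block and $\mathbf e$ its last coordinate vector. The matrix $M+\varepsilon I$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Put $h_j=2^{j-\nu}$. Then $\mathbf e'h=1$, $h'Mh=4^{1-\nu}$ and $|h|^2<4/3$. By (5.1) and the Cauchy–Schwarz inequality,

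$$
1-\mathbb Eu_{N-1}^\varepsilon\ge\varepsilon\,\mathbf e'(M+\varepsilon I)^{-1}\mathbf e\ge\frac{\varepsilon}{h'(M+\varepsilon I)h}\ge\frac\varepsilon{4^{1-\nu}+4\varepsilon/3}.
$$

Thus $\mathbb Eu_{N-1}^\varepsilon\le1/2$ whenever $\varepsilon\ge6\cdot4^{-\nu}$. For $N=10$ this covers every $\varepsilon\ge10^{-615}$.

The regularized values can be equally slow to reveal that a problem is not finite.

**Example 7.2.** Let $\mathfrak F_{-1}$ be trivial. Begin with the step $x_1=(u_0,0)'$ and the running cost $2x_0^{(1)}u_0$. Follow it by $N$ steps of the class III chain problem with $m=1$ and $a=2$.

At $\xi=0$ the cost is a variance, so the problem is convex. The chain can be completed at zero cost from every $(u_0,0)'$. Hence $V(\xi)=-\infty$ whenever $\xi^{(1)}\ne0$.

Let $c_\varepsilon$ be the regularized value of the chain problem at $(1,0)'$. The regularized value of the whole problem is

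$$\min_{u_0}\big[2\xi^{(1)}u_0+(\varepsilon+c_\varepsilon)u_0^2\big]=-\frac{|\xi^{(1)}|^2}{\varepsilon+c_\varepsilon}.$$

By Theorem 5.2, $c_\varepsilon>2$ for $\varepsilon\ge144\cdot4^{-(2^N-1)}$. Throughout this range the regularized value stays in $[-|\xi|^2/2,\,0]$.

The admissible set printed in [13] lets $u_k$ be $\mathfrak F_k$-measurable, although the adjoint equation there conditions on $\mathfrak F_{k-1}$. The last example shows that predictability is needed, both for the Riccati formula and for Theorems 4.1 and 5.1.

**Example 7.3.** Let $N=1$, $\xi=1$, $x_1=x_0+u_0\omega_0$ and $J=\mathbb Ex_1^2$, where $\omega_0$ is bounded and almost surely nonzero. The GRE gives the value $1$. If $u_0$ may depend on $\omega_0$, then $u_0^\varepsilon=-\omega_0/(\omega_0^2+\varepsilon)$ and

$$J(\xi;u^\varepsilon)=\mathbb E\frac{\varepsilon^2}{(\omega_0^2+\varepsilon)^2}\ge\tfrac14\mathbb P(\omega_0^2\le\varepsilon).$$

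The value is now $0$, and a suitable law of $\omega_0$ makes the convergence arbitrarily slow. The value is attained only if $\mathbb E\omega_0^{-2}<\infty$, which fails for uniformly distributed noise.

## 8. Perspectives and open problems

With deterministic matrices and predictable controls, the open-loop problem splits into finite-dimensional problems of order at most $\nu$. This number governs the worst case of both regularization and adjoint iterations. Three questions remain.

(1) For preconditioned adjoint iterations with $m=1$ and even $N\ge4$, Theorems 6.1 and 6.2 place the worst-case number of steps between $2^{N/2-2}$ and $2^N-1$. The correct exponential rate is not determined here.

(2) All our lower bounds use two states. We do not know whether a scalar state with bounded integer coefficients can give a doubly exponentially small $\lambda$.

(3) For random coefficient matrices, proposed for study in [13], the spectrum of $\mathcal M$ need not be finite. It would be useful to know under which conditions Theorems 4.1 and 5.1 persist.
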